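# Decay Rate Versus Number of Modes in Supervisory Control of a Class of Single-Input Networked Systems with Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisory controller divides the range of a time-varying delay into modes and applies one static state-feedback gain in each. We determine how far its decay rate can be raised and how many modes this takes. We treat controllable single-input plants of order $n$ under explicit conditions on one polynomial. The conditions hold for every such plant if the largest delay is short enough, and also for a family of real-pole plants with long delays. The supremal decay rate is then the optimum $\alpha_\star$ for the largest constant delay. With a sufficiently long average dwell-time, the rate $\alpha_\star-\varepsilon$ takes $\Theta(\varepsilon^{-n/2})$ modes, or $\Theta(\varepsilon^{-1-n/2})$ modes of equal width. Under a monotonicity condition, arbitrary switching leaves the supremum unchanged but raises the number of modes to between the orders $\varepsilon^{-n/2}\ln(1/\varepsilon)$ and $\varepsilon^{-(n+1)/2}$. For first-order plants with $\alpha_\star>0$, its exact order is $\varepsilon^{-3/4}\ln(1/\varepsilon)$. A DC-motor benchmark illustrates the bounds.

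## 1. Introduction

When a feedback loop is closed over a shared network, the delay changes with the traffic. Demirel, Briat and Johansson [1] proposed to split the delay range into intervals, called modes, and to let a supervisor apply a separate gain in each. Their linear matrix inequalities certify a decay rate under average dwell-time switching [2]. For a DC motor they report the rate 1.72 with one gain and up to 3.00 with three, depending on where the mode boundaries lie. Other designs that use approximate knowledge of the delay appear in [3–5]. These results are sufficient conditions. They leave open how much further modes can achieve, where the boundaries should lie, and whether a dwell-time is of real benefit.

More is known when the delay is constant. Balogh et al. [6] gave conditions under which a real root of multiplicity $n+1$ is dominant and optimal for a real-pole plant; see [7] for second-order equations. Multiple roots are typical of optimally stable systems [8], and they are very sensitive to perturbations. For a time-varying delay, the pseudo-predictor of Zhou [9] uses a gain that depends continuously on the exactly known delay. Karafyllis and Krstic [10] estimate the delay error tolerated by a predictor. To our knowledge, no earlier work identifies the order at which finitely many modes approach the optimal decay rate.

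In this paper, we find that order for controllable single-input plants satisfying Assumptions 1 and 2 below. Proposition 2.2 verifies them for short delays and for a family of real-pole plants. The table gives the least number of modes that yields the rate $\alpha_\star-\varepsilon$ as $\varepsilon\to0$.

| Switching | Number of modes | Hypotheses |
|---|---|---|
| Long average dwell-time | $\Theta(\varepsilon^{-n/2})$ | Assumption 1, and either Assumption 2 or $n=2$ |
| The same, with equal widths | $\Theta(\varepsilon^{-1-n/2})$ | As above |
| Arbitrary | $\Omega(\varepsilon^{-n/2}\ln\frac1\varepsilon)$ and $O(\varepsilon^{-(n+1)/2})$ | Assumptions 1 and 2 |
| Arbitrary | $\Theta(\varepsilon^{-3/4}\ln\frac1\varepsilon)$ | $n=1$ and $\alpha_\star>0$ |

The lower bounds cover every choice of gains and boundaries, whatever method is used to certify stability. The matching dwell-time design splits the multiple root along a vertical line and refines the modes towards the largest delay. The value $\alpha_\star$, the factorization (8) and the use of derivatives of stable quasi-polynomials come from [6]. The gain in Section 3.2 is a modified pseudo-predictor [9].

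Section 2 states the problem and proves matching bounds for slow switching. Section 3 treats arbitrary switching, including the exact order for first-order plants. Section 4 revisits the DC motor of [1], and Section 5 concludes.

*Notation:* We write $D=d/dt$, $\mathrm j=\sqrt{-1}$, $\mathbb C_+=\{z:\operatorname{Re}z\ge0\}$ and $\|x_t\|=\sup_{t-h\le s\le t}|x(s)|$. Positive constants $c,C$ may change from line to line. They depend on the plant and the delay range, but not on $\varepsilon$ or the number of modes. Classical facts on polynomials and delay equations are taken from [11] and [12].

## 2. Slowly Switched Systems

### 2.1. System Modeling

Let $(A,B)$ be controllable, with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^n$. The delay $\tau(t)$ is a measurable function with values in $[h_{\min},h)$, where $0\le h_{\min}<h$. An *$M$-mode controller* consists of boundaries $h_{\min}=h_1<\dots<h_{M+1}=h$ and gains $K_1,\dots,K_M$. As in [1], the closed loop is

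$$\dot x(t)=Ax(t)+BK_{\sigma(t)}x(t-\tau(t)),\qquad \sigma(t)=i\iff\tau(t)\in[h_i,h_{i+1}),\tag{1}$$

with a continuous initial function. The class $\mathcal S[\tau_a]$ consists of the delays for which, for some $N_0$, the signal $\sigma$ jumps at most $N_0+T/\tau_a$ times in every interval of length $T$.

**Definition 2.1.** A controller *attains the rate* $\alpha$ over a class of delays if $|x(t)|\le\Gamma e^{-\alpha t}\|x_0\|$ for some $\Gamma$, all delays in the class and all initial functions. Over $\mathcal S[\tau_a]$, the constant $\Gamma$ may depend on $N_0$.

Put $p(s)=\det(sI-A)$ and $b(s)=\operatorname{adj}(sI-A)B$. By controllability, $K\mapsto Kb(s)$ is a bijection onto the real polynomials of degree less than $n$. For a constant delay, the characteristic function is $p(s)-Kb(s)e^{-s\tau}$. Define polynomials $p_k$ by

$$p(z-\alpha)e^{z\tau}=\sum_{k\ge0}p_k(\alpha,\tau)z^k .$$

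Then $\partial_\tau p_{k+1}=p_k$, $p_n(\alpha,0)=1$, and $p_k(\alpha,0)=0$ for $k>n$.

**Assumption 1.** There is $\alpha_\star>0$ with $p(-\alpha_\star)\ne0$ such that $r(\tau)=p_n(\alpha_\star,\tau)$ is positive on $[0,h)$, with $r(h)=0$ and $r'(h)<0$.

**Assumption 2.** In addition, $r$ is nonincreasing on $[0,h]$.

Assumption 1 implies

$$p_{n+1}(\alpha_\star,h)=\int_0^hr(s)\,ds>0,\qquad p_{n+2}(\alpha_\star,h)=\int_0^h(h-s)r(s)\,ds>0.\tag{2}$$

**Proposition 2.2.**

(a) *Suppose that $A$ has real eigenvalues, and let $\alpha_\star$ be the smallest root of $p_n(\cdot,h)$. Assumption 1 holds if $\alpha_\star>0$ and $p(-\alpha_\star)\neq0$. Assumption 2 then holds if and only if $\operatorname{tr}A+n\alpha_\star\ge0$.*

(b) *For any $A$, both assumptions hold when $h$ is sufficiently small.*

**Proof.** (a) We have $n!\,p_n(\alpha,\tau)=[(\partial_s+\tau)^np](-\alpha)$. For $\tau>0$, the operator $\partial_s+\tau$ preserves real-rootedness, lowers each multiplicity by one, and creates simple interlacing roots. Hence $g=(\partial_s+\tau)^{n-1}p$ has simple real roots, and $g<0$ at the largest root of $(\partial_s+\tau)g$.

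Since $\partial_\tau(\partial_s+\tau)^np=ng$, both partial derivatives of $p_n$ are negative at the smallest root of $p_n(\cdot,\tau)$. This root therefore decreases strictly with $\tau$, which gives the conditions on $r$.

Laguerre's theorem states that $\sum a_ks^k/k!$ is real-rooted whenever $\sum a_ks^k$ is. Thus $r$ is real-rooted, and $r'/r$ decreases on $[0,h)$. Finally, $r'(0)=-\operatorname{tr}A-n\alpha_\star$.

(b) As $h\to0$, the polynomial $p_n(a/h,hs)$ converges to $\mathcal L_n(as)$, where $\mathcal L_n$ is the Laguerre polynomial. Its derivative is negative from $0$ up to and including its first zero. The implicit function theorem gives the conditions on $r$, with $h\alpha_\star$ tending to that zero. In particular, $\alpha_\star\to\infty$. $\square$

### 2.2. Lower Bounds from Root Locations and Parametric Resonance

**Theorem 2.3.** *Let Assumption 1 hold and let $\varepsilon>0$ be small. A controller that attains the rate $\alpha_\star-\varepsilon$, even if only for delays with constant mode signal, has $M\ge c\varepsilon^{-n/2}$. If its modes have equal widths, then $M\ge c\varepsilon^{-1-n/2}$. In particular, no controller attains $\alpha_\star$.*

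We will bound the width of each mode near $h$. The first tool constrains the Taylor coefficients of a stable quasi-polynomial.

**Lemma 2.4.** *Let $P$ be real and monic of degree $n$. Let finitely many $Q_l$ be real of degree less than $n$, and let $0\le T_l\le T$ with $T>0$. Suppose that*

$$F(z)=P(z)e^{zT}-\sum_lQ_l(z)e^{zT_l}=\sum_kf_kz^k$$

*has no zero in $\mathbb C_+$. Then all $f_k\ge0$, the even part of $F$ has only imaginary zeros, and*

$$f_kf_{n+2}\le3^nf_nf_{k+2}\quad(0\le k\le n),\qquad 2f_0f_4\le f_2^2 .$$

**Proof.** Replace each $e^{zt}$ by $(1+zt/N)^N$. The resulting polynomials $F_N=\sum a_kz^k$ converge to $F$ locally uniformly. On $\mathbb C_+$ we have $|1+zT_l/N|\le|1+zT/N|$, so any zeros there lie in the fixed compact set where $|P|\le\sum|Q_l|$. Thus $F_N$ is Hurwitz for large $N$, and its coefficients are positive.

By the Gauss–Lucas theorem, its $k$th derivative is also Hurwitz. The Routh–Hurwitz inequality for the four lowest coefficients of that derivative gives $a_k/a_{k+2}\le3a_{k+1}/a_{k+3}$. Iteration yields the first inequality for $F_N$.

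Since $|F_N(z)|>|F_N(-z)|$ for $\operatorname{Re}z>0$, the even part of $F_N$ has the form $a_0\prod_l(1+z^2/\nu_l^2)$ with real $\nu_l$. Hence $2a_0a_4\le a_2^2$. Let $N\to\infty$, using Hurwitz's theorem and $F(0)\ne0$ for the statement about zeros. $\square$

Fix a controller and a number $\alpha$. For $\tau\in[h_i,h_{i+1})$, define

$$P(z)=p(z-\alpha),\qquad Q_\tau(z)=e^{\alpha\tau}K_ib(z-\alpha),$$

$$L_\tau y(t)=P(D)y(t)-Q_\tau(D)y(t-\tau),\qquad F_\tau(z)=P(z)e^{zh}-Q_\tau(z)e^{z(h-\tau)} .$$

Then $L_\tau e^{zt}=F_\tau(z)e^{z(t-h)}$. If the controller attains a rate above $\alpha$ for the constant delay $\tau$, then $F_\tau$ has no zero in $\mathbb C_+$. The next lemma extends stability to mixtures of delays.

**Lemma 2.5.** *Take finitely many admissible delays $\tau_l\ge h/2$ and measurable weights $\theta_l(t)\ge0$ with sum one. Assume one of the following:*

(a) *All $\tau_l$ lie in one mode, and a rate above $\alpha$ is attained for constant mode signals.*

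(b) *The total weight of each mode is constant, and a rate above $\alpha$ is attained over $\mathcal S[h/2]$.*

(c) *A rate above $\alpha$ is attained for all delays.*

*Then every real $y\in C^n$ with $\sum_l\theta_l(t)L_{\tau_l}y(t)=0$ for $t\ge0$ tends to zero.*

**Proof.** The function $\bar x=b(D)(e^{-\alpha t}y)$ solves (1) with the delayed term replaced by its $\theta_l(t)$-weighted average. By controllability, $e^{-\alpha t}y$ is a fixed linear function of $\bar x$.

Order the $\tau_l$ increasingly, and let $U_0,U_1,\dots$ be independent and uniform on $[0,1)$. On the slot $[kh/2,(k+1)h/2)$, set $\tau(t)=\tau_l$ when

$$\sum_{l'<l}\theta_{l'}(t)\le U_k<\sum_{l'\le l}\theta_{l'}(t).$$

Let $x$ solve (1) with this random delay and the initial function of $\bar x$. On slot $k$, each $x(t-\tau_l)$ depends only on $U_0,\dots,U_{k-1}$. Hence $\mathbb Ex$ solves the averaged equation, and $\mathbb Ex=\bar x$.

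In case (a) the mode is constant. In case (b) it is constant on each slot, so $N_0=1$. In every case, all realizations obey the same exponential bound, and so does $\bar x$. $\square$

For the rest of this subsection, Assumption 1 holds, the controller attains $\alpha_\star-\varepsilon$ for constant mode signals, and $\alpha=\alpha_\star-2\varepsilon$. We take $\varepsilon<d_0$, where $d_0<\min\{h/2,h-h_{\min}\}$ is a sufficiently small constant.

**Lemma 2.6.** *There are constants $\Lambda>0$ and $0<z_0\le\min\{1,\alpha_\star/4\}$ with the following properties.*

(i) *For $\tau\in[h-d_0,h)$, the coefficients of $Q_\tau$ are bounded by $C$, and $|Q_\tau(z)|\ge c$ for $|z|\le z_0$.*

(ii) *Let $F=\sum_l\theta_lF_{\tau_l}=\sum_kf_kz^k$ be a convex combination with such delays and no zero in $\mathbb C_+$. Put $\gamma=\varepsilon+\sum_l\theta_l(h-\tau_l)$. Then $f_{n+1}\ge c$, $\sum_kf_k\le C$, $3\Lambda\sqrt\gamma\le z_0$, and*

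$$0\le f_k\le C\gamma^{\lceil(n+1-k)/2\rceil}\qquad(k\le n),\tag{3}$$

$$\sum_{k\ne n+1}f_k|z|^k\le\tfrac12f_{n+1}|z|^{n+1}\qquad(\Lambda\sqrt\gamma\le|z|\le z_0).\tag{4}$$

**Proof.** Apply Lemma 2.4 to $P(z)e^{z\tau}-Q_\tau(z)$. Its coefficients of order $k\ge n$ are $p_k(\alpha,\tau)$. The one of order $n$ is $O(\varepsilon+h-\tau)$, and the next two are close to the positive numbers in (2). By downward induction, all lower coefficients are $O(\varepsilon+h-\tau)$. Thus $Q_\tau$ has bounded coefficients and $Q_\tau(0)=p(-\alpha_\star)+O(d_0)$. This proves (i).

The coefficients of $Q_{\tau_l}(z)(e^{z(h-\tau_l)}-1)$ are $O(h-\tau_l)$. Therefore $f_k=p_k(\alpha_\star,h)+O(\gamma)$ for $n\le k\le n+2$. Lemma 2.4 now gives $f_k\le C\gamma f_{k+2}$ for $k\le n$. Together with $\sum f_k=F(1)\le C$, this proves (3).

For $\Lambda\ge1$ and $\Lambda\sqrt\gamma\le|z|\le z_0$, the left side of (4) is at most $C(\Lambda^{-1}+z_0)|z|^{n+1}$. Choose $\Lambda$ large, then $z_0$ small, and finally $d_0$ small. $\square$

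**Proposition 2.7.** *Let $\tau_-<\tau_+$ lie in one mode. Put $\delta=\tau_+-\tau_-$ and $d=h-\tau_-$, and suppose $d\le d_0$. Then*

$$\theta\delta\le C(\varepsilon+\theta d)^{1+n/2}\tag{5}$$

*holds for $\theta=1$. If the rate $\alpha_\star-\varepsilon$ is attained over $\mathcal S[h/2]$, it holds for every $\theta\in(0,1]$.*

**Proof.** Put $\tau_0=h-\varepsilon$ and

$$F=(1-\theta)F_{\tau_0}+\tfrac\theta2(F_{\tau_-}+F_{\tau_+}),\qquad G=\tfrac\theta2(F_{\tau_-}-F_{\tau_+}).$$

By Lemma 2.5, for any measurable $|\Delta(t)|\le1$, every smooth real solution of

$$F(D)y+\Delta(t)G(D)y=0\tag{6}$$

tends to zero. Here $e^{aD}$ denotes a time shift. Taking $\Delta$ constant shows that $F$ has no zero in $\mathbb C_+$ and that $|G(0)|<f_0$. Lemma 2.6 applies, with $\gamma\le2\varepsilon+\theta d$. Moreover,

$$G(z)=\tfrac\theta2Q_{\tau_-}(z)e^{zd}\big(e^{(\alpha-z)\delta}-1\big),$$

so $c\theta\delta\le|G(z)|\le C\theta\delta$ for $|z|\le z_0$. Hence (3) gives $\theta\delta\le C\gamma^{\lceil(n+1)/2\rceil}$. For even $n$ this is (5).

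For odd $n$, we gain the missing factor $\sqrt\gamma$ from a resonant delay variation. Put $H=G/F$. We claim that for every $\nu>0$ and odd $m\ge3$,

$$H_1<m(1+2H_m),\qquad\text{where } H_1=|H(\mathrm j\nu)|,\quad H_m=|H(\mathrm jm\nu)|.\tag{7}$$

Let $w=a_1\sin\nu t+a_2(\cos\nu t-\cos m\nu t)$ with $a_1^2+a_2^2=1$. Let $y$ be the trigonometric polynomial with $F(D)y=w$, and put $g=G(D)y$. Since $g(0)$ is linear in $(a_1,a_2)$, we can choose these numbers so that $g(0)=0$. Then

$$g=g_1\sin\nu t+g_2\sin m\nu t+g_3(\cos m\nu t-\cos\nu t),$$

with $g_1^2+g_3^2=H_1^2$ and $g_2^2+g_3^2\le H_m^2$. We have $|\sin m\phi|\le m|\sin\phi|$ and, because $m$ is odd, $|\cos m\phi-\cos\phi|\le(m-1)|\sin\phi|$. Consequently,

$$|w|\le m|\sin\nu t|,\qquad |g|\ge(H_1-2mH_m)|\sin\nu t| .$$

If (7) failed, then $|w|\le|g|$. The choice $\Delta=-w/g$, with $\Delta=0$ where $g=0$, would give a nonzero periodic solution of (6). This proves the claim.

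Since $n+1$ is even, (4) and Rouché's theorem show that the even part of $F$ has a zero with $|z|<\Lambda\sqrt\gamma$. By Lemma 2.4, we may write it as $\mathrm j\nu$ with $\nu>0$. By (3),

$$|F(\mathrm j\nu)|\le\sum_{k\text{ odd}}f_k\nu^k\le C\nu\gamma^{(n+1)/2}.$$

Choose an odd $m\ge3$ with $\Lambda\sqrt\gamma\le m\nu\le3\Lambda\sqrt\gamma$. By (4) and the bound already obtained, $H_m\le C\theta\delta\,\gamma^{-(n+1)/2}\le C$. Thus (7) gives $H_1\le C\sqrt\gamma/\nu$, and

$$\theta\delta\le CH_1|F(\mathrm j\nu)|\le C\gamma^{1+n/2}.\qquad\square$$

**Proof of Theorem 2.3.** In each mode, the values of $h-\tau$ that are at most $d_0$ form an interval. If it is nonempty, call its endpoints $d'\le d''$. For small $d_0$, (5) gives

$$d''-d'\le C(\varepsilon+d'')^{1+n/2}\le\tfrac12(\varepsilon+d'').$$

Each mode therefore contributes at most $C$ to $\int_0^{d_0}(\varepsilon+s)^{-1-n/2}ds$, which is at least $c\varepsilon^{-n/2}$. For the last mode, $d'=0$. Hence $d''\le\varepsilon$, and the width of that mode is at most $C\varepsilon^{1+n/2}$. This proves both bounds. A controller attaining $\alpha_\star$ would contradict them as $\varepsilon\to0$. $\square$

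### 2.3. State-Feedback Controller Design

**Theorem 2.8.** *Let Assumption 1 hold, together with either Assumption 2 or $n=2$. For small $\varepsilon>0$, a controller with at most $C\varepsilon^{-n/2}$ modes attains the rate $\alpha_\star-\varepsilon$ over $\mathcal S[\tau_a]$, where $\tau_a=C\varepsilon^{-1}\ln(1/\varepsilon)$. The same rate can be attained with any number $M\ge C\varepsilon^{-1-n/2}$ of modes of equal width.*

**Proof.** We use the variable $z=s+\alpha_\star$ and put $P_\star(z)=p(z-\alpha_\star)$. Choosing a gain for a nominal delay $\tau$ amounts to choosing a real polynomial $Q$ of degree less than $n$ in $\chi(z)=P_\star(z)-Q(z)e^{-z\tau}$.

*Step 1: The limiting spectrum.* Let $Q^\star_\tau(z)=\sum_{k<n}p_k(\alpha_\star,\tau)z^k$. Then

$$P_\star(z)-Q^\star_\tau(z)e^{-z\tau}=z^nE_\tau(z),\qquad E_\tau(z)=1+\int_0^\tau r'(s)e^{-zs}ds,\tag{8}$$

because both sides agree at $\tau=0$ and have the same $\tau$-derivative. Note that $E_\tau(0)=r(\tau)$ and $E_h'(0)=\int_0^hr>0$. We claim that $E_\tau$ has no zero in $\mathbb C_+$ for $0\le\tau\le h$, except for the simple zero of $E_h$ at the origin.

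Under Assumption 2, $\int_0^\tau|r'|=1-r(\tau)$. The triangle inequality proves the claim, since it is strict for $\tau=h$ and $z\ne0$.

Otherwise $n=2$ and the quadratic $r$ is not monotone, so $P_\star(0)=r''<0$. Comparing coefficients gives

$$|P_\star(\mathrm j\nu)|^2-|Q^\star_\tau(\mathrm j\nu)|^2=\nu^4-2P_\star(0)r(\tau)\nu^2>0\qquad(\nu\ne0).$$

Thus no zero meets the imaginary axis for $\tau<h$, and only the origin occurs for $\tau=h$. The zeros in $\mathbb C_+$ are uniformly bounded and $E_0=1$, so the claim follows by continuity in $\tau$.

*Step 2: Variations of the delay.* We use a small-gain argument, as in [10]. Let $X$ be the fundamental matrix for a gain $K$ and a constant delay $\bar\tau\in[0,h]$. Suppose that $|X(t)|\le\Gamma_0e^{-(\alpha+\mu)t}$ with $\alpha,\mu>0$. The constants in this step also depend on upper bounds for $|K|$ and $\alpha$.

If $|\tau(t)-\bar\tau|\le\delta$, then for $t\ge h$ the solution satisfies the nominal equation with a forcing term bounded by $C\delta\sup_{[t-2h,t]}|x|$. Put $S(t)=\sup_{-h\le s\le t}e^{\alpha s}|x(s)|$. Gronwall's inequality on $[0,h]$ and variation of constants after time $h$ give

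$$S(t)\le C\Gamma_0\|x_0\|+C\Gamma_0\delta\mu^{-1}S(t).$$

Hence

$$\delta\le c\mu/\Gamma_0\quad\Longrightarrow\quad\|x_t\|\le C\Gamma_0e^{-\alpha t}\|x_0\|.\tag{9}$$

*Step 3: Delays near $h$.* Let $\tau=h-d$, $\gamma=\varepsilon+d$ and $\omega=\kappa\sqrt\gamma$, where $\kappa$ is a small constant. We place $n+1$ roots at

$$z_l=-\beta+\mathrm j\omega(l-n/2),\qquad l=0,\dots,n.$$

Let $\Psi(\beta,\omega,\tau)$ be the divided difference of $P_\star(z)e^{z\tau}$ at these nodes. It is real, analytic and even in $\omega$. At $(0,0,h)$,

$$\Psi=0,\qquad\partial_\beta\Psi=-(n+1)p_{n+1}(\alpha_\star,h)<0,\qquad\partial_\tau\Psi=r'(h)<0.$$

The equation $\Psi=0$ therefore has a solution $\beta=ad+O(d^2+\omega^2)$ with $a>0$. If $\kappa$ is small and $\varepsilon,d\le d_1$ for a small constant $d_1$, then $\beta+\varepsilon/2\ge c\gamma$.

Let $Q$ interpolate $P_\star(z)e^{z\tau}$ at the nodes. It is real, and its degree is less than $n$ because $\Psi=0$. As $\gamma\to0$, we have $Q\to Q_h^\star$ and $\chi\to z^nE_h$.

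By Step 1, there is $\eta>0$ such that the origin is the only zero of $z^nE_h$ in $\operatorname{Re}z\ge-\eta$. By Rouché's theorem, for small $d_1$ the zeros of $\chi$ in that half-plane are exactly the $z_l$. The quotient $\chi/\prod_l(z-z_l)$ is uniformly bounded away from zero near the origin, so $|\chi'(z_l)|\ge c\omega^n$.

Move the Laplace inversion contour for $X$ to $\operatorname{Re}z=-\eta$. On this line, the inverse characteristic matrix equals $(z+2\eta)^{-1}I+O((1+|z|)^{-2})$, uniformly in the parameters. Adding the residues gives

$$|X(t)|\le Ce^{-\alpha_\star t}\big(\omega^{-n}e^{-\beta t}+e^{-\eta t}\big)\le C\gamma^{-n/2}e^{-(\alpha_\star+\beta)t}.$$

Apply (9) with $\alpha=\alpha_\star-\varepsilon/2$ and $\mu=\beta+\varepsilon/2$. The gain tolerates arbitrary delay variations of size $c(\varepsilon+d)^{1+n/2}$ around $h-d$.

*Step 4: The remaining delays.* For $\tau\le h-d_1$, let $Q$ be the Taylor polynomial of degree $n-1$ of $P_\star(z)e^{z\tau}$ at a negative point close to $0$. This moves the $n$-fold zero in (8) to the left. By Step 1 and Rouché's theorem, no zero remains in $\mathbb C_+$.

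By (9), this gain attains $\alpha_\star$ for all delays with values in a neighborhood of $\tau$. By compactness, finitely many gains serve all sufficiently short subintervals of $[h_{\min},h-d_1]$, with constants independent of $\varepsilon$.

*Step 5: The partition.* Starting from $d=0$, place boundaries at $h-d$ by the recursion

$$d\mapsto d+c(\varepsilon+d)^{1+n/2}\tag{10}$$

until $d\ge d_1$. Each step contributes at least a constant to $\int_0^\infty(\varepsilon+s)^{-1-n/2}ds$, so there are $O(\varepsilon^{-n/2})$ steps. Step 4 adds $O(1)$ modes. Steps 3 and 4 also cover any partition whose widths are at most $c\varepsilon^{1+n/2}$.

Between switches,

$$\|x_t\|\le\bar\Gamma e^{-(\alpha_\star-\varepsilon/2)(t-t')}\|x_{t'}\|,\qquad\bar\Gamma=C\varepsilon^{-n/2}.$$

Multiplying these bounds, as in [2], gives the rate $\alpha_\star-\varepsilon$ whenever $\tau_a\ge2\varepsilon^{-1}\ln\bar\Gamma$. $\square$

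**Remark 1.** Under the hypotheses of Theorem 2.8, the supremal rate with $M$ modes and a freely chosen dwell-time is $\alpha_\star-\Theta(M^{-2/n})$. With equal widths it is $\alpha_\star-\Theta(M^{-2/(n+2)})$.

## 3. Arbitrarily Switched Systems

The dwell-time in Theorem 2.8 grows as $\varepsilon\to0$. We now allow every measurable delay in (1). Let $M_{\rm arb}(\varepsilon)$ be the least number of modes with which the rate $\alpha_\star-\varepsilon$ is then attained, or infinity if it cannot be attained.

### 3.1. A Stronger Lower Bound

**Theorem 3.1.** *Under Assumption 1, $M_{\rm arb}(\varepsilon)\ge c\varepsilon^{-n/2}\ln(1/\varepsilon)$ for small $\varepsilon$. The bound remains true if the rate is only required over $\mathcal S[h/2]$.*

**Proof.** Taking $\theta=\varepsilon/(\varepsilon+d)$ in (5) gives $\delta\le C(\varepsilon+d)\varepsilon^{n/2}$. Each mode thus contributes at most $C\varepsilon^{n/2}$ to $\int_0^{d_0}(\varepsilon+s)^{-1}ds=\ln(1+d_0/\varepsilon)$. $\square$

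### 3.2. State-Feedback Design Using a Common Lyapunov–Krasovskii Functional

**Theorem 3.2.** *Under Assumptions 1 and 2, $M_{\rm arb}(\varepsilon)\le C\varepsilon^{-(n+1)/2}$ for small $\varepsilon$.*

**Proof.** Put $\xi=e^{\alpha_\star t}x$, and choose coordinates in which $(A+\alpha_\star I,B)$ is in companion form, so that $\xi=(y,\dots,y^{(n-1)})$. For small $\omega>0$, choose $J_\omega$ so that $A_\omega=A+\alpha_\star I+BJ_\omega$ has characteristic polynomial

$$g(z)=\prod_{l=1}^n(z-\mathrm j\omega_l),\qquad\omega_l=\omega\big(l-\tfrac{n+1}2\big).$$

Its coefficients differ from those of $z^n$ by $O(\omega^2)$. Write the plant as $\dot\xi=A_\omega\xi+Bv$, that is, $g(D)y=v$.

Let $g_l=g/(z-\mathrm j\omega_l)$ and $W=\sum_l|g_l(D)y|^2$. Define the row vector $\ell$ by $\ell\xi=g'(D)y$. Differentiation and Lagrange interpolation give, respectively,

$$\dot W=2v\,\ell\xi,\qquad|\xi|^2\le C\omega^{-2(n-1)}W.\tag{11}$$

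Define

$$K(\tau)=e^{-\alpha_\star\tau}(J_\omega-\omega^2\ell)e^{A_\omega\tau},\qquad K_i=K(h_{i+1}).$$

Working downward from $h$, give mode $i$ the width $\delta_i=\omega^{n+1}(\omega^2+h-h_{i+1})^{1/2}$, truncating the final interval at $h_{\min}$. Each full step raises $(\omega^2+h-\tau)^{1/2}$ by at least $\omega^{n+1}/3$. There are therefore $O(\omega^{-n-1})$ modes.

For $t\ge h$,

$$e^{A_\omega\tau}\xi(t-\tau)=\xi(t)-\int_0^\tau e^{A_\omega s}Bv(t-s)\,ds.$$

Also, $J_0(zI-A_0)^{-1}B=P_\star(z)/z^n-1$, so $J_0e^{A_0s}B=r'(s)$. Since $|K_i-K(\tau)|\le C\delta_i\le C\omega^2$, the feedback law takes the form

$$v=-\omega^2\ell\xi+w_0+w_1,\qquad|w_0|\le\int_0^{\tau(t)}\bar k(s)|v(t-s)|\,ds,\qquad|w_1|\le C\delta_i|\xi(t)|,$$

where $\bar k=|r'|+C_1\omega^2$ for a constant $C_1$. Consider

$$V=\omega^2W+\int_0^hR(s)v(t-s)^2ds,\qquad R(s)=\int_s^h\bar k(s')e^{-\lambda(s'-s)}ds',$$

with $\lambda=C_2\omega^2$. Assumption 2 gives $R(0)\le1-c\lambda+C_1h\omega^2$. For $C_2$ large, it follows that

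$$R(0)+\int_0^\tau\bar k\le2-m,\qquad m=r(\tau)+\omega^2\ge c(\omega^2+h-\tau).$$

Now $R'=\lambda R-\bar k$, and

$$2\omega^2v\,\ell\xi\le-2v^2+v^2\int_0^{\tau}\bar k+\int_0^h\bar k(s)v(t-s)^2ds+2vw_1 .$$

By (11) and the choice of $\delta_i$, almost everywhere,

$$\dot V\le\lambda V-mv^2+2vw_1\le\lambda V+\frac{C\delta_i^2}{m\,\omega^{2n}}V\le C\omega^2V .$$

The controller therefore attains the rate $\alpha_\star-C\omega^2$. Take $\omega^2=\varepsilon/C$. $\square$

**Remark 2.** Suppose only that some $\alpha>0$ satisfies $\int_0^h|\partial_\tau p_n(\alpha,\tau)|\,d\tau\le1$. The same proof works with $\alpha$ in place of $\alpha_\star$, with $m=\omega^2$ and with widths $\omega^{n+2}$. Every rate below $\alpha$ is then attained under arbitrary switching by finitely many modes.

### 3.3. First-Order Plants

For $n=1$ we have $\alpha_\star=1/h-A$ and $r(\tau)=1-\tau/h$. Both assumptions hold whenever $\alpha_\star>0$. Slow switching needs $\Theta(\varepsilon^{-1/2})$ modes, while arbitrary switching needs polynomially more.

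**Theorem 3.3.** *If $n=1$ and $\alpha_\star>0$, then $M_{\rm arb}(\varepsilon)=\Theta\big(\varepsilon^{-3/4}\ln(1/\varepsilon)\big)$.*

**Proof.** Rescale so that $h=B=1$.

*Upper bound.* Put $\omega^2=\varepsilon/4$, $\rho=\omega^{3/2}$, $\alpha=\alpha_\star-2\omega^2$ and $y=e^{\alpha t}x$. Give mode $i$ the width $c\rho(\omega^2+1-h_{i+1})$. This produces $O(\rho^{-1}\ln(1/\omega))$ modes.

Choose $K_i=-(1-\omega^2)e^{-\alpha h_i}$. For $t\ge1$, the derivative $v=\dot y$ satisfies

$$v=k\int_0^{\tau(t)}v(t-s)\,ds-(\omega^2+\mu)y,\qquad k=1-\omega^2+\mu .$$

For small $c$, we have $0\le\mu(t)\le\rho m$, where $m=(\omega^2+1-\tau(t))/4$. It follows that $k\sqrt\tau\le1-m$.

Write $v_\pm=\max\{\pm v,0\}$, and similarly for $y$. Put

$$V_\pm=\int_0^1(1-s)v_\pm(t-s)^2ds,\qquad U_\pm=\int_0^1v_\pm(t-s)^2ds .$$

Multiplying the equation by $\pm2v_\pm$ and using Cauchy–Schwarz gives

$$2v_\pm^2\le(1-m)(v_\pm^2+U_\pm)\mp2(\omega^2+\mu)yv_\pm .$$

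Since $\dot V_\pm=v_\pm^2-U_\pm$ and $U_\pm\ge V_\pm$,

$$\dot V_\pm\le-m(v_\pm^2+V_\pm)\mp2(\omega^2+\mu)yv_\pm .$$

We use the nonquadratic functional

$$V=\omega^2y^2+\max\{V_+,\rho^2y_-^2\}+\max\{V_-,\rho^2y_+^2\}.$$

It is locally Lipschitz in $t$, and almost everywhere each maximum has the derivative of an active entry. By symmetry, assume $y\ge0$. If $V_-\ge\rho^2y^2$, then

$$\dot V\le2\rho m\,yv_--m(v_-^2+\rho^2y^2)\le0 .$$

Otherwise,

$$\dot V\le2\rho^2yv_+-mv_+^2\le\rho^4y^2/m\le4\omega^2V .$$

The rate $\alpha-2\omega^2=\alpha_\star-\varepsilon$ is therefore attained.

*Lower bound.* Fix a controller that attains $\alpha_\star-\varepsilon$, and use the notation of Section 2.2. Now

$$L_\tau y=\dot y-(1-2\varepsilon)y+k_\tau y(t-\tau),\qquad k_\tau=-Q_\tau .$$

Put $\tau_0=1-\varepsilon$ and $k_0=k_{\tau_0}$. By (3), $k_\tau\ge1-2\varepsilon$ for $\tau\ge1-d_0$, and $k_0\le1+C\varepsilon$.

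By (4) and Rouché's theorem, $F_{\tau_0}$ has exactly two zeros in $|z|<\Lambda\sqrt{2\varepsilon}$. Write their monic polynomial as $z^2+2\zeta z+\omega^2$. The divided difference of $F_{\tau_0}$ at these zeros vanishes, and it equals $f_1-2\zeta f_2+O(\varepsilon)$. Hence $0<\zeta\le C\varepsilon$ and $0<\omega^2\le C\varepsilon$.

We claim that

$$k_\tau-k_0\le C\varepsilon^{3/4}d\qquad\text{whenever }d=1-\tau\in[\varepsilon^{1/4},d_0].\tag{12}$$

Let $T=1/d$ and $\rho=\kappa\varepsilon^{3/4}$, where $\kappa\ge1$ is a large constant. Once $\varepsilon$ is small, the constants in the following estimates do not depend on $\kappa$. Solve

$$\ddot y+2\zeta\dot y+\omega^2y=\psi,\qquad y(0)=1,\quad\dot y(0)=0,$$

where $\psi=-\rho d$ on $[0,T]$ and $\psi=0$ elsewhere. Since $\omega^2T\le C\varepsilon^{3/4}$, integration gives

$$|\dot y|\le C\rho,\qquad|y-1|\le C\rho T\le\tfrac12\qquad\text{on }[-1,T+2].$$

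It also gives $y(T)\le1$ and $\dot y(T)\le-\rho/2$.

We first show that this pulse sustains the amplitude. The energy $E=\dot y^2+\omega^2y^2$ satisfies

$$\omega^2+\tfrac14\rho^2-C\rho\varepsilon^{3/4}\le E(T)\le C\varepsilon,$$

and $\dot E=-4\zeta\dot y^2$ after time $T$. While $y$ decreases and remains above $-1$, the total loss is at most $8\zeta\sqrt{E(T)}\le C\varepsilon^{3/2}$. For large $\kappa$, we therefore have $E\ge\omega^2+\rho^2/8$ and $\dot y^2\ge\rho^2/8$ throughout this period. Thus $y$ reaches $-1$. Since the unforced equation is stable, there is a time $t_1\ge T+2$ with $\dot y(t_1)=0$ and $y(t_1)\le-1$.

Next we realize the pulse by mixing delays. The operator $L_{\tau_0}$ annihilates unforced solutions. Let $\phi$ be the unforced solution with $\phi(0)=0$ and $\dot\phi(0)=1$. Variation of constants backward from $t$ gives

$$L_{\tau_0}y(t)=-k_0\int_0^{\tau_0}\phi(s-\tau_0)\psi(t-s)\,ds .$$

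We have $-2\le\phi\le0$ on $[-1,0]$. Hence $-C\rho d\le L_{\tau_0}y\le0$, and $L_{\tau_0}y$ vanishes outside $[0,T+1]$. On that interval,

$$L_\tau y=L_{\tau_0}y+(k_\tau-k_0)y(t-\tau)+k_0\big(y(t-\tau)-y(t-\tau_0)\big).$$

If $k_\tau-k_0$ exceeds a sufficiently large multiple of $\rho d$, then $L_\tau y>0$ there. At every time, a convex combination of $L_{\tau_0}y$ and $L_\tau y$ then vanishes, and its weights can be taken measurable.

Restart the construction at $t_1$, with the pulse multiplied by $y(t_1)$, and continue indefinitely. The resulting $C^1$ function does not tend to zero, which contradicts Lemma 2.5(c). This proves (12).

Finally, let $\tau_-<\tau_+$ lie in one mode and in the range covered by (12). Since $k_{\tau_+}=k_{\tau_-}e^{\alpha\delta}$,

$$c\delta\le k_{\tau_+}-k_{\tau_-}\le C\varepsilon^{3/4}(1-\tau_-)+C\varepsilon\le C\varepsilon^{3/4}(1-\tau_-).$$

Each mode contributes at most $C\varepsilon^{3/4}$ to $\int_{\varepsilon^{1/4}}^{d_0}ds/s$. This proves the lower bound. $\square$

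## 4. Numerical Example: DC Motor

The motor in [1] has $p(s)=s(s+10)$ and delays in $[0.02,0.3)$ s. Here

$$p_2=1+(10-2\alpha)\tau-\tfrac12\alpha(10-\alpha)\tau^2,\qquad p_4=\tfrac12\tau^2+\tfrac16(10-2\alpha)\tau^3-\tfrac1{24}\alpha(10-\alpha)\tau^4 .$$

Proposition 2.2 gives Assumption 1 with

$$\alpha_\star=\frac{35-5\sqrt{17}}3\approx4.795 .$$

Since $n=2$, Theorems 2.3 and 2.8 apply. Under slow switching, the best rate with $M$ modes is $\alpha_\star-\Theta(1/M)$. With equal widths it is only $\alpha_\star-\Theta(1/\sqrt M)$.

Assumption 2 narrowly fails, because $\operatorname{tr}A+2\alpha_\star\approx-0.41$. However, at $\alpha=4.78$ we have $\int_0^{0.3}|\partial_\tau p_2|\,d\tau<0.999$. By Remark 2 and continuity, finitely many modes attain the rate 4.78 with no dwell-time at all.

Lemma 2.4 also gives explicit limits for small $M$. Let $0<\alpha<10$ be below the attained rate, and let $\tau-\delta$ and $\tau$ lie in one mode. Then $P(0)=-\alpha(10-\alpha)$, $P(0)\ge Q_{\tau-\delta}(0)$ and $Q_\tau=e^{\alpha\delta}Q_{\tau-\delta}$. Applying $2f_0f_4\le f_2^2$ to $P(z)e^{z\tau}-Q_\tau(z)$ yields

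$$2\alpha(10-\alpha)(e^{\alpha\delta}-1)\,p_4(\alpha,\tau)\le p_2(\alpha,\tau)^2.\tag{13}$$

By continuity, (13) also holds at the attained rate, with $\tau$ the upper boundary of a mode and $\delta$ its width.

The best design reported in [1] has rate 3.00 and last mode $[0.2,0.3)$. For this mode and $\alpha=3.4$, the two sides of (13) are approximately $0.942$ and $0.903$. No gains attain 3.4 with that partition.

For $\alpha=4$, inequality (13) bounds the width by

$$w(\tau)=\tfrac14\ln\!\Big(1+\frac{p_2^2}{48p_4}\Big),$$

which decreases on $[0.1,0.3]$. Direct evaluation gives $w(0.3)<0.03$, $w(0.27)<0.06$ and $w(0.21)<0.14$. Three modes therefore cannot reach down from 0.3 s to 0.02 s. No three-mode controller attains the rate 4, whatever its gains, boundaries and dwell-time.

## 5. Conclusion

For single-input plants satisfying the stated polynomial conditions, supervisory static feedback approaches the optimal decay rate for the largest constant delay. Under slow switching, the remaining gap has exact order $M^{-2/n}$, and the graded partition (10) achieves it. Under the monotonicity condition, arbitrary switching has the same limit but needs an unboundedly larger number of modes. For first-order plants the extra factor is $\Theta(\varepsilon^{-1/4}\ln(1/\varepsilon))$.

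The exact order under arbitrary switching remains open for $n\ge2$, where Theorems 3.1 and 3.2 leave a gap. The results concern asymptotic decay rates, and the overshoot bounds of the designs grow as $\varepsilon\to0$. Multi-input plants and dynamic controllers are not covered.
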